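# THE ORDERS SELECTED BY BIC WHEN ARIMA MODELS ARE FITTED TO ARFIMA PROCESSES

Claude

*Autonomous unpublished manuscript*

The Bayesian information criterion (BIC) recovers the orders of an ARFIMA process when the memory parameter is estimated along with the other coefficients. This paper determines what the criterion does when only integer differencing is allowed. The selected autoregressive and moving average orders are then both asymptotic in probability to $(\log n/2\pi)^2$. This law is the same for every non-integer memory parameter, stationary or not, for every short-memory component, and for all independent homoscedastic errors with more than four bounded moments. The fitted roots accumulate at one according to a triangular law on the logarithmic scale, and the fitted predictor is within $o_p\{(\log n)^3/n\}$ of the optimal one in average squared error over the sample. Roots are allowed up to the unit circle throughout.

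## 1. Introduction

An information criterion returns an order whether or not any candidate model is correct, and much less is known about its behaviour when none is. For ARMA processes, the consistency of BIC goes back to Hannan (1980). Beran, Bhansali and Ocker (1998) treated fractional autoregressions. Huang, Chan, Chen and Ing (2022) proved consistency for ARFIMA processes with an arbitrary real memory parameter $d_0$, and Cai (2026) gave a consistent two-stage selector with growing search bounds. These fractional procedures all estimate $d_0$. Routine Box–Jenkins modelling instead differences the series an integer number of times and chooses an ARMA model. If $d_0$ is not an integer, the AR and MA polynomials must then imitate the missing fractional difference. This paper asks how many coefficients BIC spends on the imitation, and where it puts the roots.

Low-order ARMA models are known to imitate long memory well; see Tiao and Tsay (1994), Basak, Chan and Palma (2001) and Hartl and Weigand (2020). Crato and Ray (1996) studied the associated selection and forecasting problems by simulation. Asymptotic theory for selection among approximating models has concentrated on autoregressions (Shibata (1980), Poskitt (2007)). Under stationary long memory, however, the relative excess prediction variance of an AR($k$) model decays only like $d_0^2/k$ (Inoue (2002)). Rational approximation is much faster, as has been understood since Newman (1964). For fractional noise with $0<d_0<1/2$, Song (2026) recently showed that the best linear predictor with $k$ states has excess risk $\exp\{-\Theta(\sqrt k)\}$. That result concerns a known process and leaves the constant in the exponent open. To our knowledge, not even the growth rate of the ARMA orders selected from data has been established.

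To describe the problem, let

$$
\alpha_0(B)(1-B)^{d_0}y_t=\beta_0(B)\varepsilon_t,\qquad y_t=\varepsilon_t=0\ \text{ for }t\le0. \tag{1.1}
$$

Here $B$ is the backshift operator and $d_0\in\mathbb R$. The real polynomials $\alpha_0,\beta_0$ have degrees $p_0,q_0$, equal one at the origin, and have no zeros in the closed unit disc. The differencing order is restricted to a nonempty compact set $D$ such that

$$
d-d_0\notin\mathbb Z\quad\text{for all }d\in D. \tag{1.2}
$$

The main examples are $D=\{0\}$ and $D=\{0,1,2\}$, with $d_0\notin\mathbb Z$.

Let $\Theta_{pq}$ consist of all $\theta=(d,\alpha,\beta)$ for which $d\in D$ and

$$
\alpha(z)=\prod_{i=1}^p(1-a_iz),\qquad \beta(z)=\prod_{j=1}^q(1-b_jz)
$$

are real polynomials with $|a_i|\le1$ and $|b_j|\le1$. We call $a_i$ and $b_j$ the roots. Condition (1.2) says exactly that no candidate of any order is correct. The conditional-sum-of-squares (CSS) residuals and the criterion are

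$$
\varepsilon_t(\theta)=\alpha(B)\beta^{-1}(B)(1-B)^dy_t,\qquad
\phi(p,q)=n\log\Big\{\min_{\theta\in\Theta_{pq}}\frac1n\sum_{t=1}^n\varepsilon_t^2(\theta)\Big\}+(p+q)\lambda_n .
$$

By continuity, taking the infimum over the open stationary and invertible region gives the same criterion. Let $(\hat p_n,\hat q_n)$ minimize $\phi$ over $p\le P_n$, $q\le Q_n$, and let $\hat\theta_n$ be the corresponding CSS estimate. For BIC, that is, $\lambda_n=\log n$, our main result is

$$
\frac{\hat p_n}{(\log n)^2}\to\frac1{4\pi^2},\qquad \frac{\hat q_n}{(\log n)^2}\to\frac1{4\pi^2}\qquad\text{in probability.} \tag{1.3}
$$

Approximation theory alone does not give (1.3). A good imitation needs a growing number of nearly cancelling roots, some within $n^{-1+o(1)}$ of the unit circle. The compactness on which the usual consistency proofs rest is therefore unavailable. Once roots may approach the circle, even a fixed overfitted model has an unbounded likelihood ratio (Hannan (1982), Veres (1987)). Moreover, locating a root near the circle costs entropy of order $\log n$, the same order as the penalty, so the constant matters. We show that the roots needed for the imitation have negligible entropy, and that the remaining AR and MA roots must lie near one another and hence share their entropy.

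Section 2 presents the law for the selected orders, and Section 3 describes the fitted roots. Section 4 concludes. The theorems are proved in Section 5, and four supporting lemmas in Appendix A.

## 2. The Selected Orders

We assume that $\varepsilon_1,\varepsilon_2,\dots$ are independent, with

$$
E\varepsilon_t=0,\qquad E\varepsilon_t^2=\sigma^2>0,\qquad \sup_tE|\varepsilon_t|^\nu<\infty\ \text{ for some }\nu>4. \tag{2.1}
$$

The penalty satisfies

$$
\liminf_{n\to\infty}\frac{\lambda_n}{\log n}>\frac12,\qquad \limsup_{n\to\infty}\frac{\log\lambda_n}{\log n}<1. \tag{2.2}
$$

Put

$$
N_n=n/\lambda_n,\qquad \kappa_n=\Big(\frac{\log N_n}{2\pi}\Big)^2 .
$$

The search bounds satisfy

$$
\liminf_{n\to\infty}\frac{\min\{P_n,Q_n\}}{\kappa_n}>1,\qquad \log(P_n+Q_n)=o(\log n). \tag{2.3}
$$

For example, $P_n=Q_n=\lfloor(\log n)^a\rfloor$ is allowed for any $a\ge2$.

Let $\Theta$ be the disjoint union of the $\Theta_{pq}$ over $p,q\le\max\{P_n,Q_n\}$. By (1.1),

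$$
\varepsilon_t(\theta)=H_\theta(B)\varepsilon_t,\qquad H_\theta(z)=(1-z)^{d-d_0}\frac{\alpha(z)\beta_0(z)}{\beta(z)\alpha_0(z)} .
$$

Up to a term common to all candidates, $\phi(p,q)$ is the minimum over $\Theta_{pq}$ of

$$
\Phi(\theta)=n\log\frac{\sum_{t=1}^n\varepsilon_t^2(\theta)}{\sum_{t=1}^n\varepsilon_t^2}+(p+q)\lambda_n .
$$

The argument has three parts. First, an explicit rational approximation gives

$$
\min_{k\le\min\{P_n,Q_n\}}\ \min_{\theta\in\Theta_{kk}}\Phi(\theta)\le\{2+o_p(1)\}\kappa_n\lambda_n. \tag{2.4}
$$

Call a random $\theta\in\Theta$ a *near-minimizer* if $\Phi(\theta)\le\{2+o_p(1)\}\kappa_n\lambda_n$. Second, the filter $H_\theta$ of a near-minimizer must be close to one, which forces its orders to satisfy

$$
\min\{p,q\}\ge\{1-o_p(1)\}\kappa_n. \tag{2.5}
$$

Third, and most importantly, a near-minimizer can profit from the noise only through its surplus roots:

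$$
\sum_{t=1}^n\varepsilon_t^2-\sum_{t=1}^n\varepsilon_t^2(\theta)\le(\min\{p,q\}-\kappa_n)\log n+o_p\{(p+q)\lambda_n\}. \tag{2.6}
$$

Thus a surplus coefficient gains at most about $\frac12\log n$, which is less than its penalty. This leads to the main theorem.

**Theorem 2.1.** *Assume (1.1), (1.2) and (2.1)–(2.3). Then*

$$
\hat p_n/\kappa_n\to1\quad\text{and}\quad\hat q_n/\kappa_n\to1\quad\text{in probability}. \tag{2.7}
$$

*Moreover,*

$$
\Phi(\hat\theta_n)=\{2+o_p(1)\}\kappa_n\lambda_n,\qquad \sum_{t=1}^n\{\varepsilon_t(\hat\theta_n)-\varepsilon_t\}^2=o_p(\kappa_n\lambda_n). \tag{2.8}
$$

*The same conclusions hold for every near-minimizer.*

The choice $\lambda_n=\log n$ gives (1.3). For $\lambda_n=n^\gamma$ with $0<\gamma<1$, the limit in (1.3) becomes $(1-\gamma)^2/(4\pi^2)$.

**Remark 2.1.** The difference $\varepsilon_t(\hat\theta_n)-\varepsilon_t$ is the gap between the optimal and fitted one-step predictors of $y_t$. For BIC, its average square is $o_p\{(\log n)^3/n\}$, which is the parametric rate up to logarithms. Also, under the conditions of Huang et al. (2022), the correctly specified ARFIMA fit has sum of squares $\sum\varepsilon_t^2+O_p(1)$. By (2.8), its BIC advantage over the best ARIMA model is only $\{1+o_p(1)\}(\log n)^3/(2\pi^2)$, however far $d_0$ is from an integer.

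The deterministic part of the proof identifies, for ARMA predictors, the constant in the root-exponential rate discussed in Section 1. For a power series $F=\sum f_jz^j$, write $\|F\|^2=\sum|f_j|^2$.

**Theorem 2.2.** *Under (1.1) and (1.2), as $k\to\infty$,*

$$
\inf_{\theta\in\Theta_{kk}}\|H_\theta-1\|^2=\exp\big[-\{2\pi+o(1)\}\sqrt k\,\big].
$$

When $0<|d_0|<1/2$ and $D=\{0\}$, $\|H_\theta-1\|^2$ is the relative excess prediction variance of the ARMA predictor for the stationary version of (1.1). Sharp results of this type for $x^a$ on an interval are classical; see Andersson (1988) and Stahl (2003). The proof of Theorem 2.2 adapts methods from that literature.

## 3. The Fitted Roots

Write $\hat\theta_n=(\hat d,\hat\alpha,\hat\beta)$, with roots $\hat a_i$ and $\hat b_j$. The argument behind (2.5) forces a certain number of roots at each distance from one. By (2.7), these requirements use up almost all the roots, and so determine their distribution.

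**Theorem 3.1.** *Under the assumptions of Theorem 2.1, for $0<s_1<s_2<1$ and $\eta>0$,*

$$
\frac1{\hat p_n}\#\big\{i:\ N_n^{-s_2}\le|1-\hat a_i|\le N_n^{-s_1},\ |\arg(1-\hat a_i)|\le\eta\big\}\to\int_{s_1}^{s_2}2(1-s)\,ds \tag{3.1}
$$

*in probability. The same holds for the $\hat b_j$, with $\hat q_n$ in place of $\hat p_n$. Furthermore, for $0<s<1$,*

$$
\hat d-\frac1{s\log N_n}\log\frac{\hat\alpha(1-N_n^{-s})}{\hat\beta(1-N_n^{-s})}=d_0+O_p(1/\log n). \tag{3.2}
$$

Thus almost all fitted roots approach one in the direction of the real axis. Under BIC, a quarter of them lie within $n^{-1/2}$ of one. Neither their number nor their limiting distribution carries information about $d_0$. By (3.2), that information lies in the displacement of the AR roots relative to the MA roots.

A pole density that decreases linearly on the logarithmic scale is the "tapered exponential clustering" that Trefethen, Nakatsukasa and Weideman (2021) found and explained in deterministic rational approximation. Theorem 3.1 shows that a penalized fit to noisy data produces this configuration.

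Since Theorem 2.1 covers near-minimizers, it also applies to the faster RBIC search of Huang et al. (2022), which builds on Hannan and Rissanen (1982). RBIC first finds the minimizer $\hat k$ of $\phi(k,k)$ over $k\le\max\{P_n,Q_n\}$. It then obtains $\hat p_n^{(1)}$ by minimizing $\phi(p,\hat k)$ over $p\le\hat k$, and $\hat q_n^{(1)}$ by minimizing $\phi(\hat k,q)$ over $q\le\hat k$.

**Corollary 3.1.** *Under the assumptions of Theorem 2.1, $\hat p_n^{(1)}/\kappa_n\to1$ and $\hat q_n^{(1)}/\kappa_n\to1$ in probability.*

Indeed, by (2.4), the CSS estimates of orders $(\hat p_n^{(1)},\hat k)$ and $(\hat k,\hat q_n^{(1)})$ are near-minimizers.

## 4. Concluding Remarks

BIC replaces an omitted fractional difference by about $(\log n/2\pi)^2$ pairs of roots. This number is close to 1 at $n=500$ and is still below 5 at $n=10^6$, in keeping with the reported success of low-order ARMA approximations. These values are only indicative, since the theorems are first-order statements and lower-order terms may matter at practical sample sizes.

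We have not determined those terms, nor whether the constant $1/2$ in (2.2) is sharp for this problem. Conditionally heteroscedastic errors and an out-of-sample version of (2.8) are also left open.

## 5. Proofs

By rescaling, take $\sigma=1$. We drop the subscript from $\lambda_n,N_n,\kappa_n$ and take $n$ large. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $\theta$.

For a power series $F$, put $F_r(z)=F(rz)$, $|F|_1=\sum_{j\le n}|f_j|$ and $|F|_2^2=\sum_{j\le n}|f_j|^2$. Vectors in $\mathbb R^n$ carry the Euclidean norm and the maximum norm $\|\cdot\|_\infty$. Filters act on them with zero initial values, so that

$$
\|F(B)v\|\le|F|_1\|v\|,\qquad \|F(B)v\|_\infty\le\|F\|\,\|v\|.
$$

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, and define

$$
u(\theta)=(H_\theta-1)(B)\varepsilon,\qquad V(\theta)=\|u(\theta)\|^2,\qquad \Delta(\theta)=V(\theta)+2\langle\varepsilon,u(\theta)\rangle .
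$$

Then $u(\theta)$ is predictable for each fixed $\theta$, and

$$
\Phi(\theta)=n\log\{1+\Delta(\theta)/\|\varepsilon\|^2\}+(p+q)\lambda .
$$

With $\delta=d-d_0$, write

$$
H_\theta(z)=(1-z)^\delta\,\frac{\prod_{a\in\mathcal A}(1-az)}{\prod_{b\in\mathcal B}(1-bz)}. \tag{5.1}
$$

The lists $\mathcal A$ and $\mathcal B$ lie in the closed unit disc, are closed under conjugation, and have lengths $p+q_0$ and $q+p_0$. Set

$$
K=\big\lceil 2\max\{P_n,Q_n\}+p_0+q_0+\max_{d\in D}|d-d_0|\big\rceil+2,\qquad M=(K\log n)^3 .
$$

Then $M=n^{o(1)}=N^{o(1)}$, while $K^2\log n$ and $\kappa$ are $o(M)$. The coefficients of $\psi_\theta=\log H_\theta$ satisfy

$$
\psi_j=\frac1j\Big(\sum_{\mathcal B}b^j-\sum_{\mathcal A}a^j-\delta\Big),\qquad |\psi_j|\le K/j. \tag{5.2}
$$

Hence the coefficients of $H_\theta$ are dominated by those of $(1-z)^{-K}$, and $|H_\theta|_1\le(en)^K$.

We can work on a finite grid. Let $\zeta=(en)^{-K-10}$. Round the real and imaginary parts of the roots of $\theta$ towards zero to multiples of $\zeta/2$, and move $d$ to a nearest point of a minimal $\zeta$-net of $D$. This gives a point $\bar\theta$ of the same orders in a nonrandom set $\Theta_n\subset\Theta$ with

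$$
\log|\Theta_n|\le CK^2\log n\le M .
$$

Each $\psi_j$ changes by at most $K\zeta$. Therefore $|H_\theta-H_{\bar\theta}|_1\le n^{-8}$, and

$$
\|u(\theta)-u(\bar\theta)\|\le n^{-8}\|\varepsilon\|. \tag{5.3}
$$

### 5.1. Proof of Theorem 2.1

We use four lemmas, which are proved in Appendix A. The first two are deterministic, and $N$ is a free parameter in them.

**Lemma 5.1.** *Fix $\delta\notin\mathbb Z$ and $\eta>0$. For all large $N$ there are real polynomials $\alpha,\beta$ of degree at most $(1+\eta)(\log N/2\pi)^2$, equal to one at the origin and without zeros in the open unit disc, such that*

$$
\|(1-z)^\delta\alpha/\beta-1\|^2\le C(\log N)^3/N .
$$

**Lemma 5.2.** *Let $N\to\infty$ along any sequence. For each $N$, let $H$ have the form (5.1), with $|\mathcal A|+|\mathcal B|\le N^{o(1)}$ and with $\delta$ in a fixed compact set containing no integer. Suppose that $0<1-r\le N^{-1+o(1)}$ and $\|H_r-1\|^2\le N^{-1+o(1)}$. Put $w_x=(1-rx)/(1+rx)$. Then, for fixed $0<s_1<s_2<1$,*

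$$
\sum_{b\in\mathcal B:\ N^{-s_2}\le|w_b|\le N^{-s_1}}\Big(1-\frac2\pi|\arg w_b|\Big)\ \ge\ \Big(\frac{\log N}{2\pi}\Big)^2\Big\{\int_{s_1}^{s_2}2(1-s)\,ds-o(1)\Big\}. \tag{5.4}
$$

Choose $c_0>0$ with $\nu(1/4-2c_0)>1$, and put $\tau=n^{-1/4+c_0}$. By (2.1), the event $\Omega_n=\{\|\varepsilon\|_\infty\le n^{1/4-2c_0}\}$ has probability tending to one.

**Lemma 5.3.** *Let $\mathcal V$ be a family of predictable vectors with a nonrandom finite index set. On $\Omega_n$, outside an event of probability at most $2/n$, every $v\in\mathcal V$ with $\|v\|_\infty\le\tau$ satisfies*

$$
|\langle\varepsilon,v\rangle|\le(\tfrac12+Cn^{-c_0})\|v\|^2+\log|\mathcal V|+2\log n .
$$

**Lemma 5.4.** *Let $r_0=1-M^4/n$. With probability tending to one, the following hold for all power series $F$ and all $\theta\in\Theta_n$:*

$$
\|F(B)\varepsilon\|\le C\sqrt n\,(\log n)\,|F|_2, \tag{5.5}
$$

$$
\|(H_\theta)_{r_0}-1\|^2\le C\{V(\theta)+1\}/n, \tag{5.6}
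$$

$$
\|u(\theta)\|_\infty\le\tau n^{-c_0}\{V(\theta)+1\}^{1/2}, \tag{5.7}
$$

$$
\Delta(\theta)\ge V(\theta)/2-CM^2. \tag{5.8}
$$

Call $\theta\in\Theta_n$ *accurate* if $\|(H_\theta)_{r_0}-1\|^2\le M^4/N$. This property is nonrandom. From now on in Section 5, unless stated otherwise, let

$$
r=1-M^6/N .
$$

For accurate $\theta$ and $|z|\le r$, the Cauchy–Schwarz inequality gives

$$
|H_\theta(z)-1|\le M^2N^{-1/2}(r_0-r)^{-1/2}\le2/M .
$$

Consequently, omitting the subscript $\theta$,

$$
\sup_{|z|\le r}|\psi(z)|\le\frac4M,\qquad \max\big\{\|H_r-1\|,\ \|1/H_r-1\|,\ \|\psi_r\|\big\}\le\frac{2M^2}{\sqrt N}. \tag{5.9}
$$

Lemma 5.2 therefore applies to both $H$ and $1/H$. Since it holds along arbitrary sequences, (5.4) holds for both $\mathcal B$ and $\mathcal A$, uniformly over accurate $\theta$. Letting $[s_1,s_2]$ increase to $(0,1)$ gives

$$
\min\{p,q\}\ge\{1-o(1)\}\kappa\quad\text{uniformly over accurate }\theta. \tag{5.10}
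$$

The key entropy bound is the following lemma, proved in Section 5.2.

**Lemma 5.5.** *Suppose that $\lambda\le M^3$. The accurate points of $\Theta_{pq}$, if there are any, can be partitioned into $\mathcal N_{pq}$ nonrandom cells such that $|\psi_\theta-\psi_{\theta'}|_2\le CM^{-10}n^{-1/2}$ within each cell and, uniformly in $(p,q)$,*

$$
2\log\mathcal N_{pq}\le(\min\{p,q\}-\kappa)\log n+o\{(p+q)\log n\}. \tag{5.11}
$$

**Proof of Theorem 2.1.** We first prove (2.4). Fix $d\in D$ and a small $\eta>0$. Apply Lemma 5.1 with $N^{1+\eta}$ in place of $N$, and multiply the two polynomials by $\alpha_0$ and $\beta_0$, respectively. This gives a nonrandom $\theta\in\Theta_{kk}$ with $\|H_\theta-1\|^2\le1/N$, where

$$
k=\lceil(1+\eta)^3\kappa\rceil+p_0+q_0\le\min\{P_n,Q_n\}.
$$

Since $E\langle\varepsilon,u(\theta)\rangle^2=EV(\theta)\le\lambda$, we have $\Phi(\theta)\le2k\lambda+O_p(\lambda)$. As $\eta$ is arbitrary, (2.4) follows. In particular, $\hat\theta_n$ is a near-minimizer.

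Now let $\theta$ be any near-minimizer, with orders $(p,q)$. We work on an event of probability tending to one on which Lemma 5.4 holds, $\|\varepsilon\|^2=\{1+o(1)\}n$, and $\Phi(\theta)\le\{2+o(1)\}\kappa\lambda$. By (5.3) and (5.8), replacing $\theta$ by $\bar\theta$ changes $\Phi$ and $V^{1/2}$ by $o(1)$. We may thus assume that $\theta\in\Theta_n$.

Because $\kappa\lambda=o(n)$, the bound on $\Phi$ gives $\Delta(\theta)\le C\kappa\lambda$. By (5.8),

$$
V(\theta)\le C\kappa\lambda+CM^2\le\lambda M^3. \tag{5.12}
$$

Hence $\theta$ is accurate by (5.6), and (5.10) proves (2.5).

Next we prove (2.6). If $\lambda>M^3$, it follows from (5.8) and (5.10). Suppose that $\lambda\le M^3$, and fix a representative of each cell in Lemma 5.5. Apply Lemma 5.3 to the family

$$
\{M^2(u(\theta')-u(\theta'')):\ \theta',\theta''\in\Theta_n\}.
$$

For each $(p,q)$, apply it also to the vectors $u$, and to the vectors $u/2$, of the $\mathcal N_{pq}$ representatives. There are $O(K^2)$ families, so all these bounds hold with probability tending to one.

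Let $\theta^\circ$ represent the cell of $\theta$, and put $F=\exp(\psi_{\theta^\circ}-\psi_\theta)-1$. Since $|\psi_{\theta^\circ}-\psi_\theta|_1\le CM^{-10}$, expanding the exponential gives

$$
|F|_1\le CM^{-10},\qquad |F|_2\le CM^{-10}n^{-1/2}.
$$

By (5.12), $V(\theta)\le M^6$. Together with (5.5), this shows that

$$
v=u(\theta^\circ)-u(\theta)=F(B)\{\varepsilon+u(\theta)\}\quad\text{satisfies}\quad\|v\|\le M^{-6}.
$$

Thus $V(\theta^\circ)=V(\theta)+o(1)$. By (5.7), both $M^2v$ and $u(\theta^\circ)$ have maximum norm at most $\tau$. Lemma 5.3 gives $|\langle\varepsilon,v\rangle|\le C/M$, so $\Delta(\theta)=\Delta(\theta^\circ)+o(1)$. It also gives

$$
\Delta(\theta^\circ)\ge-Cn^{-c_0}V(\theta^\circ)-2\log\mathcal N_{pq}-4\log n .
$$

The first term on the right is $o(1)$, and (2.6) follows from (5.11).

To conclude, note that $(p+q)\lambda\le K\lambda=o(n)$. Inserting (2.6) into $\Phi$ and using $\min\{p,q\}\le(p+q)/2$ yields

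$$
\Phi(\theta)\ge2\kappa\lambda+(p+q-2\kappa)(\lambda-\tfrac12\log n)-o\{(p+q)\lambda\}. \tag{5.13}
$$

By (2.2), $\lambda-\frac12\log n\ge c\lambda$. Comparing (5.13) with the upper bound on $\Phi(\theta)$ gives $p+q\le\{2+o(1)\}\kappa$. With (5.10), this proves (2.7). Then (5.13) proves the first assertion in (2.8), and it follows that $\Delta(\theta)=o(\kappa\lambda)$.

If $\lambda>M^3$, the second assertion in (2.8) now follows from (5.8). Otherwise, Lemma 5.3 applied to $u(\theta^\circ)/2$ gives

$$
\Delta(\theta^\circ)\ge V(\theta^\circ)/3-4\log\mathcal N_{pq}-8\log n .
$$

By (2.7) and (5.11), $\log\mathcal N_{pq}=o(\kappa\log n)$. Hence $V(\theta)=o(\kappa\lambda)$ in this case too. $\square$

### 5.2. Proof of Lemma 5.5

Put $\rho(x)=1-r|x|$. Say that $x$ is *attached* to $x'$ if $|x-x'|\le M\rho(x)$. We first establish two properties of an accurate $\theta$.

(i) Each of $\mathcal A$ and $\mathcal B$ contains at least $\{1-o(1)\}\kappa$ points attached to 1.

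(ii) Each point of either list is attached to 1 or to a point of the other list.

For (i), the summands of (5.4) that are below $1/K$ contribute at most one in total. Any other summand comes from a point $x$ with $|w_x|\le1$, hence $|1+rx|\ge1$, and

$$
\frac1K\le\cos(\arg w_x)=\frac{1-r^2|x|^2}{|1-rx|\,|1+rx|}\le\frac{2\rho(x)}{|1-rx|}.
$$

Thus $|1-x|\le(2K+1)\rho(x)$, and $x$ is attached to 1. Every summand is at most one, so (i) follows.

For (ii), take $b\in\mathcal B$ and write $\rho=\rho(b)$. If $\rho\ge2/M$, then $b$ is attached to 1. Otherwise put $z=(r-\rho)\bar b/|b|$. Then $|z|\ge1/2$ and $0<1-bz\le2\rho$. Cauchy's estimate and (5.9) give $|z\psi'(z)|\le4/(M\rho)$. On the other hand,

$$
z\psi'(z)=\sum_{x\in\mathcal B}\frac1{1-xz}-\sum_{a\in\mathcal A}\frac1{1-az}-\frac\delta{1-z}+|\mathcal A|-|\mathcal B|+\delta .
$$

Every term of the first sum has positive real part. Keeping only $x=b$ gives

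$$
\sum_{a\in\mathcal A}\frac1{|1-az|}+\frac{|\delta|}{|1-z|}\ge\frac1{2\rho}-\frac4{M\rho}-K\ge\frac1{4\rho}.
$$

Some $a\in\mathcal A\cup\{1\}$ therefore has $|1-az|\le4K\rho$, whence $|a-b|\le2(4K+2)\rho\le M\rho$. The same argument applied to $-\psi$ completes the proof of (ii).

We next count the approximate positions of the roots. Let $r_1=1-1/n$ and $\rho_1(x)=1-r_1|x|$. Since $\lambda\le M^3$, we have $1-r\le M^9/n$ and $\rho(x)\le2M^9\rho_1(x)$.

Divide the closed disc into the $O(\log n)$ layers $\{2^{-i-1}<\rho_1\le2^{-i}\}$. Cut layer $i$ into *boxes* by a square grid of side $2^{-i-2}M^{-16}$. A box containing $x$ has diameter at most $M^{-16}\rho_1(x)$. There are at most $nM^C$ boxes, and at most $M^C$ of them meet the real axis.

The points attached to points of a given box, or of its mirror image, occupy at most $M^C$ boxes. Indeed, suppose that $x$ lies in layer $i$ and is attached to such a point $x'$. Then $|x-x'|\le2M^{10}2^{-i}$, and the given box has diameter at most $\rho_1(x')\le3M^{10}2^{-i}$. So $x$ lies in a fixed disc of radius $5M^{10}2^{-i}$, which meets at most $M^C$ boxes of that layer. The same bound holds for the points attached to 1.

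The *pattern* of $\theta$ records, for each list, the boxes of its points with nonnegative imaginary part, with multiplicity, and whether each point is real. To count the patterns, specify $\mathcal A$ first. A point that is real or attached to 1 has at most $M^C$ possibilities. Any other conjugate pair has at most $nM^C$, and by (i) there are at most $[|\mathcal A|-\{1-o(1)\}\kappa]/2$ such pairs. By (ii), each point of $\mathcal B$ then has at most $KM^C$ possibilities. Choosing the types of the points adds a factor $C^{p+q}$.

The two lists can be interchanged in this count. Since $\log M=o(\log n)$ and (5.10) holds, twice the logarithm of the number of patterns obeys the bound in (5.11).

It remains to split each pattern into $M^{C(p+q)}$ cells. By (5.2) and (5.9), separating the indices $j\le1/(1-r)$ from the rest,

$$
\|\psi\|^2\le C\|\psi_r\|^2+CK^2(1-r)\le M^{10}/n. \tag{5.14}
$$

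Let $\Pi(z)=\prod(1-xz)$, the product being over both lists. Let $\Pi^*$ be the same polynomial for one fixed member of the pattern. Matching points through their boxes gives

$$
|\Pi(z)/\Pi^*(z)-1|\le2KM^{-16}\le M^{-15},\qquad |z|\le r_1 .
$$

Define $\tilde\psi$ by $\tilde\psi(0)=0$ and $\tilde\psi'=\psi'\Pi/\Pi^*$. The function $(1-z)\Pi\psi'$ is a real polynomial of degree at most $|\mathcal A|+|\mathcal B|$. Hence $\tilde\psi$ lies in a real vector space of dimension at most $|\mathcal A|+|\mathcal B|+1$ that depends only on the pattern.

For $f$ analytic in the disc with $f(0)=0$, the Littlewood–Paley identity reads

$$
\|f_{r_1}\|^2=\frac2\pi\int_{|z|<r_1}|f'(z)|^2\log\frac{r_1}{|z|}\,dA(z),
$$

where $dA$ is area measure. Together with (5.14), it gives

$$
\|(\tilde\psi-\psi)_{r_1}\|\le M^{-15}\|\psi_{r_1}\|\le M^{-10}n^{-1/2}.
$$

In the norm $f\mapsto\|f_{r_1}\|$, the functions $\tilde\psi$ thus lie in a ball of radius $2M^5n^{-1/2}$ in that vector space. By volume comparison, this ball can be partitioned into $M^{C(p+q)}$ sets of diameter at most $M^{-10}n^{-1/2}$. These sets define the cells. Within a cell, $\|(\psi_\theta-\psi_{\theta'})_{r_1}\|\le3M^{-10}n^{-1/2}$. Since $r_1^j\ge1/4$ for $j\le n$, the lemma follows. $\square$

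### 5.3. Proofs of Theorems 2.2 and 3.1

**Proof of Theorem 2.2.** For the upper bound, apply Lemma 5.1 with $\log N=2\pi\sqrt k/(1+\eta)$, multiply the polynomials by $\alpha_0$ and $\beta_0$, and let $\eta\downarrow0$.

For the lower bound, put $\log N=(1+\eta)2\pi\sqrt k$, and suppose that the infimum is below $1/N$ for infinitely many $k$. Lemma 5.2 with $r=1-1/N$ then gives

$$
k+p_0=|\mathcal B|\ge\{1-o(1)\}(1+\eta)^2k,
$$

a contradiction. $\square$

**Proof of Theorem 3.1.** With probability tending to one, the grid neighbour of $\hat\theta_n$ is accurate, and both of its lists have $\{1+o(1)\}\kappa$ points. Consider $\mathcal A$; the argument for $\mathcal B$ is the same.

All the weights in (5.4) lie in $(0,1]$. Taking $[s_1,s_2]$ close to $[0,1]$ therefore shows that $\sum_{\mathcal A}|\arg w_a|=o(\kappa)$. Next apply (5.4) to the disjoint intervals $[\xi,s_1-\xi]$, $[s_1,s_2]$ and $[s_2+\xi,1-\xi]$, and let $\xi\downarrow0$. The three lower bounds exhaust the list, so

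$$
\#\{a\in\mathcal A:N^{-s_2}\le|w_a|\le N^{-s_1}\}=\kappa\int_{s_1}^{s_2}2(1-s)\,ds+o(\kappa).
$$

Because $1-r=N^{-1+o(1)}$, we have $1-a=\{2+o(1)\}w_a$ uniformly on $N^{-1+\xi}\le|w_a|\le N^{-\xi}$. Moving the points by at most $\zeta$ and deleting the finitely many true roots does not affect the limit. This proves (3.1).

For (3.2), put $z=1-N^{-s}$, so that $z\le r$. By (5.9), $|\psi_{\hat\theta_n}(z)|\le4/M+K\zeta N^s=o(1)$. Also,

$$
\psi_{\hat\theta_n}(z)=-(\hat d-d_0)s\log N+\log\{\hat\alpha(z)/\hat\beta(z)\}+O(1).
$$

Dividing by $s\log N$ completes the proof. $\square$

## APPENDIX A: PROOFS OF LEMMAS 5.1–5.4

For $|a|\le1$, $0<r<1$ and $0\le\gamma\le1$, the function $f(z)=\{(1-az)/(1-raz)\}^\gamma$ satisfies

$$
\sup_{|z|<1}|f(z)|\le2-r,\qquad\|f-1\|^2\le1-r. \tag{A.1}
$$

The first bound holds because the fraction has modulus at most $2/(1+r)$. For the second, write the fraction as $1-x$, where $x=(1-r)az/(1-raz)$. Then $|x|\le1$ and $\|x\|^2\le1-r$. Also $|1-(1-x)^\gamma|\le|x|$, since the Taylor coefficients of $1-(1-x)^\gamma$ are nonnegative and sum to at most one.

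**Proof of Lemma 5.1.** The construction is a multipoint Padé approximation of a Markov function (Gonchar and López Lagomasino (1978)), with tapered nodes. Let $0<\gamma\le1/2$, and let $\mu$ be the Beta$(\gamma,1-\gamma)$ law. Then

$$
(1-z)^{-\gamma}=\int_0^1\frac{d\mu(b)}{1-bz}.
$$

Put $S=\log N$ and $g(s)=-\log\tanh(|s|/2)$, so that $\int_{\mathbb R}g=\pi^2/2$. For a large fixed $T$, let $g_T=\min\{g,T\}1_{[-T,T]}$ and $I_T=\int g_T$. Give $[-T,S+T]$ the density $(S+T-s)/(2I_T)$, and let $s_i$ be the points at which its cumulative mass is a positive integer.

Take the nodes $x_i=\tanh(s_i/2)$, and append the node 0 once or twice so that their number is even, say $2k$. If $T$ is large enough, then for large $N$,

$$
k\le\frac{(S+2T)^2}{8I_T}+1\le(1+\eta/2)\frac{S^2}{4\pi^2}.
$$

Define $W(z)=\prod(1-x_iz)$ and $G(z)=\prod(z-x_i)/W(z)$.

The superlevel sets of $g_T$ are intervals, and an interval of mass $m$ contains at least $m-1$ of the $s_i$. Since $g_T$ is even and the density is linear, for $b=\tanh(s/2)$ with $0\le s\le S$ we get

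$$
-\log|G(b)|\ge\sum_ig_T(s-s_i)\ge(S+T-s)/2-T .
$$

As $e^s\le2/(1-b)$ and $|G|\le1$, it follows that

$$
|G(b)|\le C\min\big[1,\{N(1-b)\}^{-1/2}\big],\qquad0\le b<1. \tag{A.2}
$$

Gaussian quadrature for $d\mu/W$ provides a positive measure $\mu_k$, with $k$ atoms in $(0,1)$, that agrees with $\mu$ on all functions $f/W$ with $f$ a polynomial of degree at most $2k-1$. As functions of $b$, these include $1$, each $1/(1-x_ib)$, and $\{1-G(b)G(z)\}/(1-bz)$. The last claim holds because $W(b)-G(z)\prod(b-x_i)$ vanishes at $b=1/z$.

Let $R(z)=\int(1-bz)^{-1}d\mu_k(b)$. This is a real rational function of degree at most $k$, with $R(0)=1$ and positive real part in the disc. Exactness gives, for $|z|<1$,

$$
|(1-z)^{-\gamma}-R(z)|\le\int\frac{|G(b)|}{|1-bz|}\,d(\mu+\mu_k)(b). \tag{A.3}
$$

For each $t\in[1/N,1]$ there is a node $x$ with $ct\le1-x\le Ct$. Exactness for $1/(1-xb)$ therefore gives $(\mu+\mu_k)[1-t,1]\le Ct^{1-\gamma}$. Also $|1-bz|\ge c(1-b+|1-z|)$. Split (A.3) dyadically in $1-b$ and use (A.2). For $|1-z|\ge1/N$, each of the $O(S)$ pieces is at most

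$$
\frac{CN^{-1/2}t^{1/2-\gamma}}{t+|1-z|}\le CN^{-1/2}|1-z|^{-1/2-\gamma}.
$$

Hence the relative error $e(z)=(1-z)^\gamma R(z)-1$ satisfies $|e(z)|\le CS(N|1-z|)^{-1/2}$. With $r=1-S^3/N$, we obtain $|e_r|\le1/2$ on the disc and $\|e_r\|^2\le CS^3/N$.

Let $\delta'\in(0,1)$ be the fractional part of $\delta$. If $\delta'\le1/2$, take $\gamma=\delta'$ and $\alpha/\beta=(1-z)^{\delta'-\delta}R(rz)$. Otherwise take $\gamma=1-\delta'$ and $\alpha/\beta=(1-z)^{\delta'-\delta}/\{(1-rz)R(rz)\}$. The degrees are at most $k+C$, and

$$
(1-z)^\delta\frac{\alpha(z)}{\beta(z)}=\Big(\frac{1-z}{1-rz}\Big)^{\delta'}\{1+e(rz)\}^{\pm1}.
$$

The conclusion follows from (A.1). $\square$

**Proof of Lemma 5.2.** We localize in scale the logarithmic averaging argument of Newman (1964). Substitute $z=r(1+w)/(1-w)$, so that

$$
1-xz=(1+rx)\frac{w_x-w}{1-w}.
$$

The imaginary axis corresponds to $|z|=r$, and every $w_x$ has positive real part. The function $(1-z)^{-\delta}$ is analytic in $w$ off $[w_1,1]$, where $w_1=(1-r)/(1+r)$.

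Let $R=(1-z)^{-\delta}H$ be the rational part of $H$. For $2w_1\le\omega\le1/4$, define

$$
G(w)=\Big(\frac{w-1}{w+1}\Big)^{|\mathcal A|}\prod_{b\in\mathcal B}\frac{w-w_b}{w+\bar w_b},\qquad
\chi(w)=\frac{\omega(w-w_1)(1-w)}{(w+\omega)^2(1+w)} .
$$

Then $G$ is real on the positive axis and unimodular on the imaginary axis, and $RG$ is analytic and bounded in the right half-plane. Fix an integer $J\ge2\sup|\delta|+2$, and consider

$$
I=\int_{i\mathbb R}\{R-(1-z)^{-\delta}\}\,G^2\chi^J\,dw .
$$

The term containing $R$ integrates to zero. Collapsing the other term onto the cut gives

$$
|I|=2|\sin\pi\delta|\int_{w_1}^1|1-z(t)|^{-\delta}G(t)^2\chi(t)^J\,dt\ \ge\ c\,\omega^{-\delta}\int_\omega^{2\omega}G(t)^2\,dt. \tag{A.4}
$$

For an upper bound, let $w=iy$ and $m=|iy-w_1|/\omega$. Then

$$
|\chi|\le\min\{m,\ 1/m,\ (1+y^2/\omega^2)^{-1/2}\}.
$$

Thus $1+y^2\le|\chi|^{-2}$, and $|1-z|/\omega=(1+r)m(1+y^2)^{-1/2}$ lies between $|\chi|^2$ and $2/|\chi|$. By the choice of $J$,

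$$
\int|1-z|^{-2\delta}|\chi|^{2J}(1+y^2)\,dy\le C\omega^{-2\delta}\int|\chi|^2\,dy\le C\omega^{1-2\delta}.
$$

Moreover, $\int|H-1|^2(1+y^2)^{-1}dy=\pi\|H_r-1\|^2$. The Cauchy–Schwarz inequality gives $|I|\le C\omega^{1/2-\delta}\|H_r-1\|$. Combining this with (A.4) and Jensen's inequality yields

$$
\frac1{\log2}\int_\omega^{2\omega}-2\log|G(t)|\,\frac{dt}t\ \ge\ \frac12\log(N\omega)-o(\log N).
$$

Fix a small $\xi>0$, and integrate against $d\omega/\omega$ from $\omega_-=N^{-s_2+\xi}$ to $\omega_+=N^{-s_1-\xi}$. Since $|G(t)|\le1$,

$$
\int_{\omega_-}^{2\omega_+}-2\log|G(t)|\,\frac{dt}t\ \ge\ \frac{(\log N)^2}4\Big\{\int_{s_1+\xi}^{s_2-\xi}2(1-s)\,ds-o(1)\Big\}. \tag{A.5}
$$

A factor of $G$ whose zero has modulus outside $[N^{-s_2},N^{-s_1}]$ contributes $O(N^{-\xi})$ to the left side. All such factors together contribute $o(1)$. Any other factor, with zero $w$ and $\vartheta=\arg w$, contributes at most

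$$
2\int_0^\infty\log\Big|\frac{t+\bar w}{t-w}\Big|\frac{dt}t=8\sum_{j\ \mathrm{odd}}\frac{\cos j\vartheta}{j^2}=\pi^2\Big(1-\frac2\pi|\vartheta|\Big).
$$

Divide (A.5) by $\pi^2$ and let $\xi\downarrow0$. $\square$

**Proof of Lemma 5.3.** Put $\ell=n^{1/4-2c_0}$, $m_t=E(\varepsilon_t1_{\{|\varepsilon_t|\le\ell\}})$ and $\varepsilon_t^*=\varepsilon_t1_{\{|\varepsilon_t|\le\ell\}}-m_t$. By (2.1), $|m_t|\le C\ell^{1-\nu}\le Cn^{-3/4}$.

Replace each $v_t$ by $v_t1_{\{|v_t|\le\tau\}}$. This preserves predictability and leaves the vectors in the statement unchanged. Now $|v_t\varepsilon_t^*|\le2n^{-c_0}$, and $\varepsilon_t^*$ has mean zero and variance at most one. Successive conditioning gives

$$
E\exp\{\pm\langle\varepsilon^*,v\rangle-(\tfrac12+Cn^{-c_0})\|v\|^2\}\le1 .
$$

Apply Markov's inequality at level $n|\mathcal V|$ and take a union bound. Finally, on $\Omega_n$ we have $|\langle\varepsilon-\varepsilon^*,v\rangle|\le Cn^{-1/4}(1+\|v\|^2)$, which is absorbed in the stated bound. $\square$

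**Proof of Lemma 5.4.** Each assertion below holds with probability tending to one.

For (5.5), apply Lemma 5.3 to the vectors $n^{-1/2}(\cos t\omega)_t$ and $n^{-1/2}(\sin t\omega)_t$ at $n^3$ equally spaced frequencies. On $\Omega_n$, the derivative of $\sum\varepsilon_te^{it\omega}$ is at most $n^{9/4}$ in modulus. Hence

$$
\sup_\omega\Big|\sum_{t=1}^n\varepsilon_te^{it\omega}\Big|\le C\sqrt n\log n,
$$

and Parseval's identity gives (5.5).

For (5.6), we use a martingale small-ball argument in the manner of Simchowitz et al. (2018). Let $h_j$ be the coefficients of $H_\theta$, and put $m=\lfloor n/M^2\rfloor$ and $s^2=\sum_{j=1}^mh_j^2$. Fix $t>m$ and condition on $\varepsilon_1,\dots,\varepsilon_{t-m-1}$. Then $u_t(\theta)$ is a constant $y$ plus $\sum_{j=1}^mh_j\varepsilon_{t-j}$. Its second moment is $s^2+y^2$, and its fourth moment is at most $C(s^2+y^2)^2$. By the Paley–Zygmund inequality, $u_t^2\ge s^2/2$ with conditional probability at least $c$.

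Split $\{m+1,\dots,n\}$ into $m$ progressions of step $m$, each with at least $M^2-2$ terms. Azuma's inequality on each progression gives

$$
P\{V(\theta)<cns^2\}\le ne^{-cM^2}.
$$

Since $|\Theta_n|\le e^M$, we have $s^2\le CV(\theta)/n$ for all $\theta\in\Theta_n$. The remaining coefficients satisfy

$$
\sum_{j>m}|h_j|r_0^j\le r_0^{m/2}(1-\sqrt{r_0})^{-K}\le e^{-M^2/3}n^K\le1/n .
$$

This proves (5.6).

For (5.7), put $f_x(z)=(1-xz)/(1-r_0xz)$ and

$$
U=f_1^{\max\{\delta,0\}}\prod_{\mathcal A}f_a,\qquad W=f_1^{\max\{-\delta,0\}}\prod_{\mathcal B}f_b .
$$

Each is a product of at most $K$ factors covered by (A.1). Thus $|U|,|W|\le2$ on the disc, and $\|U-1\|,\|W-1\|\le2KM^2/\sqrt n$. Since $WH=UH_{r_0}$,

$$
u=(1-W)(B)u+F(B)\varepsilon,\qquad F=UH_{r_0}-W. \tag{A.6}
$$

By (5.6), $\|F\|\le M^3\{(V+1)/n\}^{1/2}$. For each $\theta\in\Theta_n$ with $F\ne0$ and each $t\le n$, consider the nonrandom vector $v$ for which $\langle\varepsilon,v\rangle=\tau\{F(B)\varepsilon\}_t/\|F\|$. It has norm at most $\tau$. Lemma 5.3, applied to these vectors, gives $\|F(B)\varepsilon\|_\infty\le CM\|F\|/\tau$. Hence (A.6) yields

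$$
\|u\|_\infty\le\|1-W\|\,V^{1/2}+CM\|F\|/\tau\le CM^4\tau^{-1}n^{-1/2}(V+1)^{1/2}.
$$

As $\tau^{-1}n^{-1/2}=\tau n^{-2c_0}$ and $M=n^{o(1)}$, (5.7) follows.

For (5.8), apply Lemma 5.3 to $\{2^{-i}u(\theta):\theta\in\Theta_n,\ 0\le i\le n\}$. On $\Omega_n$ we have $(V+1)^{1/2}\le2^n$, because $|H_\theta|_1\le(en)^K$. Choose $i$ with $1/2<2^{-i}(V+1)^{1/2}\le1$. By (5.7), the corresponding vector has maximum norm at most $\tau$, and its Euclidean norm is at most one. Therefore $|\langle\varepsilon,u\rangle|\le CM(V+1)^{1/2}$, which implies (5.8). $\square$
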